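\documentclass[11pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Wass}{\mathcal{W}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\dd}{\,d}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Boundary-vanishing densities on which the Schr\"odinger--F\"ollmer
sampler beats weak order one}
\author{Claude}
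\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the Schr\"odinger--F\"ollmer sampler, with exact drift and $n$
uniform Euler steps, can converge faster than $1/n$ on a target other than a
translate of the reference Gaussian. For continuous positive densities with an
exponential moment and finite relative Fisher information, it cannot: some
smooth compactly supported test function has error at least $c/n$ for large
$n$. For densities that vanish at a boundary, it can. On every bounded
rectangular box, in every dimension, we construct a continuous log-concave
density whose $1$-Wasserstein error is $O(n^{-1-\alpha})$ for a small universal
$\alpha>0$. On compact subsets of the open box, the $L^1$ error of the output
density is $O(n^{-2}\log^2n)$. The construction rests on an explicit formula
for the first-order error. Setting this error to zero gives a nonlinear
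nonlocal equation, which we solve by a fixed-point argument.
\end{abstract}

\noindent\textbf{Keywords.} Schr\"odinger--F\"ollmer sampler; Euler--Maruyama
scheme; superconvergence; weak error expansion; relative Fisher information.

\medskip
\noindent\textbf{MSC 2020.} 65C30; 60H35; 65C05.

\section{Introduction and main results}\label{sec:intro}

The Schr\"odinger--F\"ollmer (SF) sampler discretizes a diffusion that starts
at the origin and has a given law at time $T$ \cite{Follmer,Huang}. Let $G_T$
be the density of $\gamma_T=N(0,TI_d)$, let $\mu(dx)=\rho(x)\dd x$ be the
target, and put $\phi=\rho/G_T$. With $P_s$ denoting convolution with $G_s$,
set
\[
h(t,x)=P_{T-t}\phi(x),\qquad b(t,x)=\nabla\log h(t,x),\qquad 0\le t<T.
\]
For $t_i=iT/n$ and independent standard Gaussian vectors $Z,Z_1,Z_2,\dots$,
the sampler is
\begin{equation}\label{eq:euler}
Y_{i+1}=Y_i+\tfrac Tn\,b(t_i,Y_i)+\sqrt{\tfrac Tn}\,Z_{i+1},\qquad Y_0=0.
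\end{equation}
We write $p_n$ for the density of $Y_n$, $\delta$ for the total variation
distance, $\Wass_1$ for the $1$-Wasserstein distance, and
$\Ecal_T(\phi)=\int_{\{\phi>0\}}|\nabla\phi|^2\phi^{-1}\dd\gamma_T$ for the
relative Fisher information.

Kaneko and Nakano \cite{KN} proved
$\delta(\Law(Y_n),\mu)\le\frac12\sqrt{T\Ecal_T(\phi)/n}$ for positive
densities with an exponential moment. If $\rho$ vanishes at a boundary, the
drift is singular at time $T$. They handle this case by the mixture
regularization of \cite{EN} and obtain rates of at best $n^{-1/2}$. For smooth
drifts, order one is known in Wasserstein distance \cite{WZ1}; see \cite{WZ2}
for total variation bounds. Higher orders have been reached by changing the
scheme \cite{LWZ}. The recursion \eqref{eq:euler} is also a reparametrized
denoising diffusion sampler \cite{Koike}. For such samplers, order one holds up
to logarithms with early stopping and a suitable grid \cite{LiYan}. The
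first-order lower bounds and explicit error constants that we know of concern
Gaussian or nearly Gaussian examples \cite{JZL,HMP}.

The scheme is exact when $\mu$ is a translate of $\gamma_T$
\cite[Remark~2.2]{KN}. We ask whether there is any other target on which it
converges faster than $1/n$. Our first result excludes every continuous density
covered by the base estimate of \cite{KN}.

\begin{theorem}[First-order barrier]\label{thm:barrier}
Let $\phi\in W^{1,1}_{\mathrm{loc}}(\R^d)$ be continuous and positive. Suppose
that $\Ecal_T(\phi)<\infty$ and that $\int e^{c|y|}\dd\mu<\infty$ for some
$c>0$. If $\mu$ is not a translate of $\gamma_T$, then there is a nonnegative
$g\in C_c^\infty(\R^d)$ such that
\[
\liminf_{n\to\infty}\,n\Bigl(\E g(Y_n)-\int g\dd\mu\Bigr)>0.
\]
\end{theorem}

For each such target, the errors in $\delta$, in $\Wass_1$, and in $L^1(K)$
for some compact $K$ are therefore at least of order $1/n$.

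To treat densities with zeros, we compute the first-order error. For an open
set $D$, write $r(x)=\dist(x,\R^d\setminus D)$.

\begin{assumption}\label{ass}
The following conditions hold.
\begin{enumerate}
\renewcommand{\labelenumi}{(\alph{enumi})}
\item $D=\{\rho>0\}$ is a bounded convex open set, and $\mu$ has mean zero.
\item $C_0^{-1}\Theta(r)\le\phi\le C_0\Theta(r)$ in $D$, where
$\Theta:(0,\infty)\to(0,\infty)$ is nondecreasing and
$\Theta(2a)\le C_0\Theta(a)$ for all $a>0$.
\item For each $k\ge1$, $\phi\in C^k(D)$ and
$|\nabla^k\phi|\le C_k\,\phi\,r^{-k}$ in $D$.
\end{enumerate}
\end{assumption}

Let $L=\Delta-T^{-1}y\cdot\nabla$. Using the Hilbert--Schmidt norm for
matrices, define for $y\in D$
\begin{equation}\label{eq:Q}
V(y)=\int_0^T\E\Bigl|\nabla b\Bigl(t,\tfrac tTy
+\sqrt{\tfrac{t(T-t)}T}\,Z\Bigr)\Bigr|^2\dd t,
\qquad
\Qcal=\frac{L\sqrt\phi}{\sqrt\phi}+\frac V4 .
\end{equation}
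Thus $V(y)$ is the expected quadratic variation of the drift along the Brownian
bridge from $0$ to $y$. The next result identifies $\Qcal$ as the coefficient
of the relative error, down to distances almost $n^{-1/2}$ from the boundary.

\begin{theorem}[Error expansion]\label{thm:exp}
Let Assumption~\ref{ass} hold and fix $\eta\in(0,\frac12)$. There are a
constant $C$ and functions $e_n\ge0$, with $\int e_n\dd y=O(n^{-N})$ for every
$N$, such that
\[
\Bigl|p_n(y)-\rho(y)\Bigl(1+\frac Tn\Qcal(y)\Bigr)\Bigr|
\le C\rho(y)\frac{\log^2n}{n^2r(y)^4}+e_n(y)
\]
whenever $n\ge2$ and $r(y)\ge r_n:=n^{-1/2+\eta}$.
\end{theorem}

If $\Qcal=0$, then $\sqrt\phi$ is $L$-superharmonic. A positive
$L$-superharmonic function on $\R^d$ is constant, which explains
Theorem~\ref{thm:barrier}. On a bounded domain this obstruction disappears, and
we obtain our main result.

\begin{theorem}[Superconvergence]\label{thm:main}
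There is a universal constant $\alpha>0$ with the following property. Let
$d\ge1$, $T>0$, and let $D\subset\R^d$ be a product of nonempty bounded open
intervals. Then there is a continuous log-concave probability density $\rho$ on
$\R^d$, with $\{\rho>0\}=D$ and $\rho\in C^\infty(D)$, such that
\begin{enumerate}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
\item $\int_K|p_n-\rho|\dd y=O(n^{-2}\log^2n)$ for every compact $K\subset D$;
\item $\Wass_1(\Law(Y_n),\mu)=O(n^{-1-\alpha})$.
\end{enumerate}
\end{theorem}

The density does not depend on $n$, and \eqref{eq:euler} is used without
regularization or extrapolation. By (ii), the first-order error vanishes for
all Lipschitz test functions at once. We do not claim superconvergence in total
variation on all of $\R^d$, to which the boundary layer also contributes.

Section~\ref{sec:barrier} proves the barrier, Section~\ref{sec:exp} proves the
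expansion, and Section~\ref{sec:construction} solves $\Qcal=0$. For regular
coefficients, expansions of the Euler error go back to \cite{TT,BT}. Those
results do not apply to the present singular drift. We work instead with the
likelihood ratio used in \cite{KN} and with the martingale property of the
F\"ollmer drift \cite{ELS}. Averaging the log-likelihood ratio given the
endpoint is the idea behind the evidence lower bound for diffusion models,
whose Riemann sum and integral forms appear in \cite{VDM,KBV}.

\section{Proof of the first-order barrier}\label{sec:barrier}

\subsection{The likelihood ratio}

Dividing space by $\sqrt T$ reduces every statement to $T=1$. Translating $\mu$
by $a$ then replaces $b(t,x)$ by $a+b(t,x-ta)$ and $Y_i$ by $Y_i+t_ia$. Hence
we assume throughout that $T=1$ and $b(0,0)=\int y\dd\mu=0$. Write
$\gamma=\gamma_1$, $s=1-t$ and $u=\log h$, so that
\begin{equation}\label{eq:HJ}
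\partial_tu=-\tfrac12\Delta u-\tfrac12|\nabla u|^2 .
\end{equation}

Let $X$ be the coordinate process on $C([0,1],\R^d)$, let $\PP$ be Wiener
measure, and let $(\F_t)$ be the augmented filtration. Denote by $\PP^y$ the
law of the Brownian bridge from $0$ to $y$, and put
$\PP^\phi=\int\PP^y\mu(dy)=\phi(X_1)\PP$. The corresponding expectations are
$\E^y$ and $\E^\phi$. For $t\in[t_i,t_{i+1})$, set $\tau(t)=t_i$ and
\[
\omega_t=t_{i+1}-t,\quad v_t=b(t,X_t),\quad A_t=\nabla b(t,X_t),\quad
\bar v_t=v_{\tau(t)},\quad \xi_t=v_t-\bar v_t .
\]
Let $\PP_n$ be the law of the interpolated scheme $dX_t=\bar v_t\dd t+dW_t$.
Its density with respect to $\PP$ is
$\exp(\int\bar v\cdot dX-\frac12\int|\bar v|^2\dd t)$. On $\{\phi(X_1)>0\}$,
It\^o's formula and \eqref{eq:HJ} give
\begin{equation}\label{eq:lambda}
\lambda:=\log\frac{d\PP_n}{d\PP}-\log\phi(X_1)
=-\int_0^1\xi_t\cdot dX_t+\frac12\int_0^1(|v_t|^2-|\bar v_t|^2)\dd t .
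\end{equation}
Conditioning on the endpoint, we obtain
\begin{equation}\label{eq:density}
p_n(y)=\rho(y)\,\E^ye^\lambda\qquad\text{when }\rho(y)>0 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:barrier}}

We use \cite[Lemma~2.1]{KN}. Under our hypotheses it states that, under
$\PP^\phi$, the process $W^\phi=X-\int_0^\cdot v_t\dd t$ is a Brownian motion
and $v$ is a square-integrable martingale on $[0,1]$, with $v_0=b(0,0)$ and
$v_1=\nabla\log\phi(X_1)$. Since $\PP^\phi$ is equivalent to Wiener measure,
all $\PP^\phi$-martingales are continuous and have absolutely continuous
brackets.

\begin{proof}
Step 1. Fix a nonnegative $g\in C_c^\infty(\R^d)$. Put $U=P_s(g\phi)/h$ and
write $U_t,\nabla U_t$ for the values of $U,\nabla U$ at $(t,X_t)$. By Bayes'
formula,
\[
U_t=\E^\phi[g(X_1)\mid\F_t],\qquad
N_t:=\nabla U_t+U_tv_t=\E^\phi[\nabla g(X_1)+g(X_1)v_1\mid\F_t].
\]
Both are square-integrable martingales, and $dU_t=\nabla U_t\cdot dW^\phi_t$.
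By \eqref{eq:lambda},
$\lambda=-\int\xi\cdot dW^\phi-\frac12\int|\xi|^2\dd t$. Since
$e^\lambda-1\ge\lambda$,
\begin{align*}
\E g(Y_n)-\int g\dd\mu
&\ge\E^\phi[g(X_1)\lambda]
=-\int_0^1\E^\phi\bigl[\xi_t\cdot\nabla U_t+\tfrac12U_t|\xi_t|^2\bigr]\dd t\\
&=\int_0^1\E^\phi\bigl[(\bar v_t-v_t)\cdot N_t
-\tfrac12U_t(|\bar v_t|^2-|v_t|^2)\bigr]\dd t\\
&=\int_0^1\bigl(F(\tau(t))-F(t)\bigr)\dd t,
\end{align*}
where $F(t)=\E^\phi[v_t\cdot N_t-\frac12U_t|v_t|^2]$.

Step 2. We show that $F$ is absolutely continuous on $[0,1]$. Let a hat denote
an increment over $[t,t']$. The martingale property gives
\[
F(t')-F(t)=\E^\phi\bigl[\hat v\cdot\hat N-\tfrac12U_{t'}|\hat v|^2
-\hat U\,v_t\cdot\hat v\bigr].
\]
With $S_t=\sup_{a\le t}|v_a|^2$, it follows that
\[
|F(t')-F(t)|\le C\,\E^\phi\int_t^{t'}
\bigl(d\langle v\rangle+d\langle N\rangle+S\dd\langle U\rangle\bigr).
\]
The measure on the right is absolutely continuous. It is finite because
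\[
\E^\phi\int_0^1S\dd\langle U\rangle
=\E^\phi\int_0^1\E^\phi[\langle U\rangle_1-\langle U\rangle_t\mid\F_t]\dd S_t
\le\|g\|_\infty^2\,\E^\phi S_1<\infty .
\]
The lower bound in Step 1 thus equals $-\int_0^1\omega_tF'(t)\dd t$. Moreover,
$n\omega\to\frac12$ weakly$^*$ in $L^\infty(0,1)$, and $F(0)=0$. With
$\psi=\sqrt\phi$, we conclude that
\begin{equation}\label{eq:liminf}
\liminf_{n\to\infty}\,n\Bigl(\E g(Y_n)-\int g\dd\mu\Bigr)
\ge-\frac{F(1)}2=-\int\nabla\psi\cdot\nabla(g\psi)\dd\gamma .
\end{equation}

Step 3. Suppose that the right side of \eqref{eq:liminf} is nonpositive for
every $g$ as above. By mollification, it is then nonpositive for every
nonnegative continuous $g\in H^1$ with compact support. Take
$g=\chi_k/(\psi(1+\psi))$, where $\chi_k\uparrow1$ are smooth cut-offs with
$\|\nabla\chi_k\|_\infty\to0$. This choice is allowed because $\psi$ is
continuous and positive and $\nabla\psi\in L^2(\gamma)$. It gives
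\[
\int\chi_k\frac{|\nabla\psi|^2}{(1+\psi)^2}\dd\gamma
\le\int|\nabla\psi|\,|\nabla\chi_k|\dd\gamma\longrightarrow0 .
\]
Hence $\psi$ is constant and $\mu=\gamma$, contrary to the hypothesis.
\end{proof}

\section{The error expansion}\label{sec:exp}

\subsection{Derivatives of the drift}

Let $\pi_{t,x}$ be the probability measure proportional to
$G_s(y-x)G_1(y)^{-1}\mu(dy)$. Its mean is $x+sb(t,x)$ and its covariance is
$sI_d+s^2\nabla b(t,x)$. Set
\[
\ell(t,x)=r(x)+\sqrt s,\qquad \zeta(t,x)=1+\dist(x,D)/\sqrt s .
\]

\begin{lemma}\label{lem:deriv}
Suppose that Assumption~\ref{ass}\textup{(a)} and \textup{(b)} hold, and that
\textup{(c)} holds up to order $k\ge1$. Then, for $j\ge1$, $0\le t<1$ and
$x\in\R^d$,
\begin{equation}\label{eq:deriv}
|\nabla^ju(t,x)|\le C\zeta^j\ell^{-j}\bigl(\ell/\sqrt s\bigr)^{(j-k)_+}.
\end{equation}
The constant depends only on $j$, $D$ and $C_0,\dots,C_k$. For $j=k=2$, it is
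at most $C'(1+C_2)$ with $C'$ independent of $C_2$.
\end{lemma}

\begin{proof}
The derivative $\nabla^ju$ is a sum of products of the quotients $\nabla^ih/h$,
with orders adding up to $j$. It therefore suffices to prove \eqref{eq:deriv}
for $\nabla^jh/h$. By (b),
\begin{equation}\label{eq:doubling}
\phi(y)\le C\,\Theta(\ell(t,x))\bigl(1+|y-x|/\sqrt s\bigr)^C,\qquad y\in\R^d.
\end{equation}

Suppose first that $r(x)\le\sqrt s$. By convexity, there is a ball of radius
$c\sqrt s$, within distance $C\zeta\sqrt s$ of $x$, on which $r\ge c\sqrt s$.
Hence $h(t,x)\ge c\,\Theta(\ell)e^{-C\zeta^2}$. Together with
\eqref{eq:doubling}, this gives
$\int e^{|y-x|^2/(4s)}\pi_{t,x}(dy)\le Ce^{C\zeta^2}$. Consequently,
\[
\frac{|\nabla^jh|}h\le Cs^{-j/2}\int\bigl(1+|y-x|/\sqrt s\bigr)^j\pi_{t,x}(dy)
\le C\zeta^js^{-j/2},
\]
which suffices because $\ell\le2\sqrt s$.

If $r(x)>\sqrt s$, then $h(t,x)\ge c\,\Theta(\ell)$. Take a cut-off $\chi$ at
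scale $r(x)$, equal to one on $B(x,r(x)/4)$ and supported in $B(x,r(x)/2)$.
Placing $\min(j,k)$ derivatives on $\chi\phi$ and the rest on the kernel gives
\[
|\nabla^jP_s(\chi\phi)(x)|\le C\,\Theta(\ell)\ell^{-\min(j,k)}s^{-(j-k)_+/2}.
\]
By \eqref{eq:doubling}, $(1-\chi)\phi$ contributes at most
$C\Theta(\ell)s^{-j/2}e^{-c\ell^2/s}\le C\Theta(\ell)\ell^{-j}$. When $j=k=2$,
the constant $C_2$ enters only through $\nabla^2(\chi\phi)$, and it does so
linearly.
\end{proof}

For $y\in D$, put $\ell_t=r(y)+\sqrt s$. We have
\begin{equation}\label{eq:compare}
\zeta(t,x)\le1+a,\qquad
\frac1{1+a}\le\frac{\ell(t,x)}{\ell_t}\le1+a
\qquad\text{if }|x-y|\le a\sqrt s .
\end{equation}
Under $\PP^y$, the variable $X_t$ has the law of $ty+\sqrt{ts}\,Z$, and
\eqref{eq:deriv}--\eqref{eq:compare} yield
\begin{equation}\label{eq:bridge-deriv}
\bigl|\nabla^ju(t,ty+\sqrt{ts}\,z)\bigr|
\le C(1+|z|)^{3j}\ell_t^{-j}\bigl(\ell_t/\sqrt s\bigr)^{(j-k)_+}.
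\end{equation}
In the rest of this section Assumption~\ref{ass} holds in full, so the last
factor can be omitted.

\subsection{Moments and tails of the likelihood ratio}

\begin{lemma}\label{lem:moments}
Let $n\ge2$, $r=r(y)\ge r_n$ and $\sigma=1/(r\sqrt n)$. Then, uniformly in $y$,
\[
\E^y\lambda=\frac1n\frac{L\sqrt\phi}{\sqrt\phi}(y)+O(\sigma^4),\qquad
\E^y\lambda^2=\frac{V(y)}{2n}+O(\sigma^4\log^2n),
\]
and $\E^y\lambda^3=O(\sigma^4\log n)$, $\E^y\lambda^4=O(\sigma^4)$.
\end{lemma}

\begin{proof}
Norms are taken in $L^p(\PP^y)$, with any fixed $2\le p<\infty$. We repeatedly
use $\omega_t\le\min(s,1/n)$ and, for $q>2$,
\[
\int_0^1\ell_t^{-q}\dd t\le Cr^{2-q},\qquad
\int_0^1\ell_t^{-q}s^{-1/2}\dd t\le Cr^{1-q},\qquad
\int_0^1\frac{\omega_t}s\dd t\le\frac{C\log n}n .
\]
Let $\theta_t=(y-X_t)/s$ and $J_t=A_t(\theta_t-v_t)$. For a $\PP^y$-Brownian
motion $B$, It\^o's formula and \eqref{eq:HJ} give
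\begin{equation}\label{eq:sdes}
dX=\theta\dd t+dB,\qquad d\theta=-s^{-1}dB,\qquad dv=A\dd B+J\dd t .
\end{equation}
We have $\|\theta_t\|_p\le Cs^{-1/2}$. By \eqref{eq:bridge-deriv} and the
Burkholder--Davis--Gundy inequality,
\begin{equation}\label{eq:norms}
\|A_t\|_p\le C\ell_t^{-2},\qquad \|J_t\|_p\le C\ell_t^{-2}s^{-1/2},\qquad
\|\xi_t\|_p\le Cn^{-1/2}\ell_t^{-2}.
\end{equation}

Step 1. Since $\theta$ is a martingale on $[0,1)$, \eqref{eq:lambda} gives
$\E^y\lambda=\int_0^1(m(\tau(t))-m(t))\dd t$, where
\[
m(t)=\E^y\bigl[v_t\cdot\theta_t-\tfrac12|v_t|^2\bigr]
=\E^y\bigl[y\cdot v_t-t\tr A_t-\tfrac12|v_t|^2\bigr].
\]
The second equality is Gaussian integration by parts. Thus $m(0)=0$ and, by
dominated convergence, $m(1-)=-2(L\sqrt\phi/\sqrt\phi)(y)$. For smooth $\Phi$
whose derivatives grow polynomially,
\[
\frac d{dt}\E^y\Phi(t,X_t)
=\E^y\bigl[\bigl(\partial_t+y\cdot\nabla+(\tfrac12-t)\Delta\bigr)
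\Phi(t,X_t)\bigr].
\]
By \eqref{eq:HJ}, this operator raises the total order of a product of spatial
derivatives of $u$ by at most two. Hence \eqref{eq:bridge-deriv} bounds both
$|m''(t)|$ and $|\frac d{dt}\E^y|A_t|^2|$ by $C\ell_t^{-6}$. The trapezoidal
rule now gives
\[
\E^y\lambda=-\frac{m(1-)-m(0)}{2n}+O\Bigl(n^{-2}\int_0^1|m''|\dd t\Bigr),
\]
which is the first assertion. Since $\omega$ has mean $1/(2n)$ on each step,
we also have
\begin{equation}\label{eq:V-sum}
\int_0^1\omega_t\,\E^y|A_t|^2\dd t=\frac{V(y)}{2n}+O(\sigma^4).
\end{equation}

Step 2. Write $\lambda=-M-K$, where
\[
M=\int_0^1\xi\cdot dB,\qquad K=\int_0^1\Xi_t\dd t,\qquad
\Xi=\xi\cdot(\theta-\bar v)-\tfrac12|\xi|^2 .
\]
Both $\Xi$ and $|\xi|^2$ vanish at the left endpoint of each step. Integrating
by parts on each step and using \eqref{eq:sdes}, we find
\begin{align}
K&=\int_0^1\omega\,(J-\xi/s)\cdot dB+\int_0^1\omega\kappa\dd t,\qquad
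\kappa=J\cdot(\theta-v)-\frac{\tr A}s-\frac{|A|^2}2,\label{eq:K}\\
\langle M\rangle&:=\int_0^1|\xi|^2\dd t
=\int_0^1\omega|A|^2\dd t+2\int_0^1\omega\,\xi\cdot(A\dd B+J\dd t).
\label{eq:bracket}
\end{align}
There is no boundary term at $t=1$, because $\|\omega_t\Xi_t\|_p\to0$. From
\eqref{eq:norms} we get $\|\kappa_t\|_p\le Cr^{-2}s^{-1}$ and
$\|\omega_t(J_t-\xi_t/s)\|_p\le C\sigma^2\max(s,1/n)^{-1/2}$. Therefore
\begin{equation}\label{eq:MK}
\|M\|_p\le C\sigma,\qquad \|K\|_p\le C\sigma^2\log n,\qquad
\Bigl\|\langle M\rangle-\int_0^1\omega|A|^2\dd t\Bigr\|_2\le C\sigma^3 .
\end{equation}

Step 3. We need a further cancellation in the terms that are odd in $\xi$. Let
$t'<1$ and $s'=1-t'$. Since $X_{t'}=t'y+s'\int_0^{t'}(1-a)^{-1}dB_a$, Gaussian
integration by parts gives, for adapted square-integrable $H$,
\[
\E^y\Bigl[\Phi(X_{t'})\int_0^1H\cdot dB\Bigr]
=\int_0^{t'}\frac{s'}{1-a}\,\E^y[H_a\cdot\nabla\Phi(X_{t'})]\dd a .
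\]
Apply this to the martingale part of
$\xi_t=\int_{\tau(t)}^t(A\dd B+J\dd a)$, where $t\le t'$, and bound the other
part by \eqref{eq:norms}. With $\Phi$ and its derivatives evaluated at
$X_{t'}$, we obtain for vector-valued $\Phi$
\begin{equation}\label{eq:odd1}
|\E^y[\xi_t\cdot\Phi]|\le C\sigma^2s^{-1/2}
\bigl(\|\Phi\|_2+\sqrt{s'}\,\|\nabla\Phi\|_2\bigr).
\end{equation}
For scalar $\Phi$, take $H=\xi$ and apply \eqref{eq:odd1} to $\nabla\Phi$.
Since $\int_{s'}^1s's^{-3/2}\dd s\le2\sqrt{s'}$,
\begin{equation}\label{eq:odd2}
|\E^y[M\Phi]|\le C\sigma^2
\bigl(\sqrt{s'}\,\|\nabla\Phi\|_2+s'\|\nabla^2\Phi\|_2\bigr).
\end{equation}
Each of $J_t$, $\kappa_t$ and $|A_t|^2$ is a smooth function of $X_t$. By
\eqref{eq:bridge-deriv}, each spatial derivative multiplies its $L^p$ bound by
at most $Cs^{-1/2}$. Thus \eqref{eq:odd1}--\eqref{eq:odd2} give
\[
|\E^y[\xi_t\cdot J_t]|+|\E^y[M\kappa_t]|\le\frac{C\sigma^2}{r^2s},\qquad
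\bigl|\E^y[M|A_t|^2]\bigr|\le C\sigma^2\ell_t^{-4}.
\]
Also $\E^y|\xi_t|^2\le C\sigma^2r^{-2}$. Inserting these bounds into
\eqref{eq:K}--\eqref{eq:bracket} and using \eqref{eq:V-sum} and \eqref{eq:MK},
we get
\[
\E^yM^2=\frac{V(y)}{2n}+O(\sigma^4\log n),\qquad
\E^y[MK]=O(\sigma^4\log n),
\]
and $\E^yM^3=3\E^y[M\langle M\rangle]=O(\sigma^4)$. The remaining assertions
follow by expanding the powers of $M+K$, using \eqref{eq:MK} and
$\sigma\log n\le n^{-\eta}\log n\le C$.
\end{proof}

To avoid exponential moments under the bridge, we estimate the upper tail of
$\lambda$ under the law of the scheme.

\begin{lemma}\label{lem:tail}
For every $N$, $\PP_n(r(X_1)\ge r_n,\ \lambda>1)=O(n^{-N})$.
\end{lemma}

\begin{proof}
Let $W$ be the driving Brownian motion under $\PP_n$, and put $s_i=1-t_i$ and
$\Lambda=\log n$. The mean $m_i$ of $\pi_{t_i,X_{t_i}}$ lies in $\overline D$,
and
\begin{equation}\label{eq:recursion}
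X_{t_{i+1}}=\frac{s_{i+1}}{s_i}X_{t_i}+\Bigl(1-\frac{s_{i+1}}{s_i}\Bigr)m_i
+W_{t_{i+1}}-W_{t_i}.
\end{equation}
Since $D$ is convex and contains $0$, induction gives
$X_{t_i}-\Gamma_i\in\overline D$ for $i<n$, where
$\Gamma_i=s_i\sum_{j=1}^i(W_{t_j}-W_{t_{j-1}})/s_j$. Each coordinate of
$\Gamma_i$ has variance at most $2s_i$. Thus, outside an event of probability
at most $Cn^2e^{-c\Lambda^2}$,
\[
|\Gamma_i|\le\Lambda\sqrt{s_i}\quad(i<n),\qquad
|W_t-W_{t'}|\le\Lambda\max(|t-t'|,1/n)^{1/2}\quad(t,t'\in[0,1]).
\]
Assume these bounds. Lemma~\ref{lem:deriv} gives
$|v_{t_i}|\le C\Lambda s_i^{-1/2}$. Hence, for $t\in[t_i,t_{i+1}]$,
\[
|X_t-X_{t_i}|\le C\Lambda n^{-1/2},\qquad |X_t-X_1|\le C\Lambda\sqrt{s_i}.
\]

Suppose also that $y=X_1$ satisfies $r(y)\ge r_n$, and let $n$ be large. On the
segment from $(t_i,X_{t_i})$ to $(t,X_t)$, we have $\zeta\le C\Lambda$ and
$\ell\ge\ell_t/(C\Lambda)$. For $i\le n-2$ this follows from
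\eqref{eq:compare}, since $s_i\le2s_{i+1}$. For $i=n-1$ it holds because the
segment stays within distance $r(y)/2$ of $y$. By Lemma~\ref{lem:deriv} and
\eqref{eq:HJ}, $|\nabla b|\le C\zeta^2\ell^{-2}$ and
$|\partial_tb|\le C\zeta^3\ell^{-3}$. Consequently,
\[
|\xi_t|\le C\Lambda^6n^{-1/2}\ell_t^{-2},\qquad
\int_0^1|\xi_t|^2\dd t\le C\Lambda^{12}n^{-2\eta}\le n^{-\eta}.
\]
By \eqref{eq:lambda}, $\lambda=-\int\xi\cdot dW+\frac12\int|\xi|^2\dd t$. So
$\lambda>1$ forces a continuous local martingale to exceed $\frac12$ while its
bracket is at most $n^{-\eta}$. This has probability at most $e^{-n^\eta/8}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exp}}

\begin{proof}
Set $e_n(y)=\rho(y)\E^y[e^\lambda\mathbf 1_{\{\lambda>1\}}]$ if $r(y)\ge r_n$,
and $e_n(y)=0$ otherwise. Its integral is the probability in
Lemma~\ref{lem:tail}. For every real $z$,
\[
\bigl|e^z\mathbf 1_{\{z\le1\}}-1-z-\tfrac12z^2-\tfrac16z^3\bigr|\le3z^4 .
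\]
Take $z=\lambda$, and apply \eqref{eq:density} and Lemma~\ref{lem:moments}.
\end{proof}

\section{Construction of superconvergent densities}\label{sec:construction}

Until the last step of the proof of Theorem~\ref{thm:main}, let $d=1$ and
$D=(-R,R)$. We look for $\mu$ proportional to $\psi^2\mathbf 1_D\gamma$, where
\begin{equation}\label{eq:ode}
\psi''-y\psi'+\tfrac14V_\mu\psi=0\quad\text{and}\quad\psi>0\quad\text{in }D .
\end{equation}
Here $V_\mu$ is the function $V$ of \eqref{eq:Q}. It depends nonlocally on
$\psi$ and blows up at $\pm R$. The main difficulty is to prevent $\psi$ from
reaching zero inside $D$.

\subsection{A truncated equation}

For a probability measure $\mu$ on $[-R,R]$, let $b_\mu$ be the drift defined
by $h(t,x)=\int G_s(y-x)G_1(y)^{-1}\mu(dy)$. For $\varepsilon\in(0,1)$, put
\[
V_\mu^\varepsilon(y)=\int_0^{1-\varepsilon}
\E\bigl|\partial_xb_\mu(t,ty+\sqrt{ts}\,Z)\bigr|^2\dd t .
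\]

\begin{lemma}\label{lem:fixed}
For each $\varepsilon\in(0,1)$, there is an even positive
$\psi\in C^2([-R,R])$ with $\psi(0)=1$ such that
$L\psi+\frac14V^\varepsilon_\mu\psi=0$, where $\mu$ is the probability measure
proportional to $\psi^2\mathbf 1_D\gamma$.
\end{lemma}

\begin{proof}
Step 1. Let $\mathcal P$ be the set of even probability measures on $[-R,R]$.
It is convex and compact for weak convergence. For $s\ge\varepsilon$, the
functions $\partial_xb_\mu$ and $\partial_x^2b_\mu$ are bounded uniformly in
$(t,x,\mu)$, since they are given by cumulants of $\pi_{t,x}$. At each $(t,x)$
they are continuous in $\mu$. Hence $\mu\mapsto V_\mu^\varepsilon$ is
continuous from $\mathcal P$ to the even functions in $C([-R,R])$.

Since $x+sb_\mu(t,x)$ is bounded, $\partial_xb_\mu(t,\cdot)$ is not identically
zero for any $t$. Therefore
\begin{equation}\label{eq:strict}
0<V_\mu^\varepsilon<V_\mu^{\varepsilon/2}\qquad\text{on }[-R,R].
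\end{equation}
It follows that the principal Dirichlet eigenvalue
\[
\nu_1(\mu)=\min_{0\ne w\in H_0^1(D)}
\frac{\int_D(w')^2\dd\gamma}{\int_DV_\mu^\varepsilon w^2\dd\gamma}
\]
is continuous in $\mu$.

Step 2. Put $\nu=\min\{\frac14,\nu_1(\mu)\}$, and let $\psi$ solve
\[
L\psi+\nu V_\mu^\varepsilon\psi=0,\qquad\psi(0)=1,\quad\psi'(0)=0 .
\]
Then $\psi$ is even. If $\nu=\nu_1(\mu)$, it is the principal eigenfunction,
because that eigenfunction is even and positive in $D$. If $\nu<\nu_1(\mu)$,
then $\psi>0$ on $[-R,R]$. Indeed, otherwise its restriction to the interval
between its two innermost zeros would have Rayleigh quotient $\nu$.

Send $\mu$ to $\psi^2\mathbf 1_D\gamma/\int_D\psi^2\dd\gamma$. This is a
continuous map of $\mathcal P$ into itself. By the Schauder--Tychonoff theorem,
it has a fixed point $\mu=\phi\gamma$.

Step 3. It remains to show that $\nu_1(\mu)>\frac14$ at the fixed point.
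Suppose not. Then $\psi(\pm R)=0$, so $\phi\in C^1_c(\R)$, and the eigenvalue
equation gives
\begin{equation}\label{eq:eigen}
\Ecal_1(\phi)=4\nu_1(\mu)\int V_\mu^\varepsilon\dd\mu
\le\int V_\mu^\varepsilon\dd\mu .
\end{equation}
Let $t=1-\varepsilon/2$. On $[0,t]$, under $\PP^\phi$, we have
$dv=A\dd W^\phi$ with $A$ bounded and $v_0=0$. The It\^o isometry and the
Cauchy--Schwarz inequality give
\[
\int V_\mu^{\varepsilon/2}\dd\mu=\E^\phi v_t^2
=\int\frac{(P_s\phi')^2}{P_s\phi}\dd\gamma_t\le\Ecal_1(\phi).
\]
Together with \eqref{eq:eigen}, this contradicts \eqref{eq:strict}.
\end{proof}

\begin{remark}
The coefficient $\frac14$ in \eqref{eq:Q} is the largest for which Step 3
works. It is the reciprocal of the factor in
$\Ecal_1(\phi)=4\int|\nabla\sqrt\phi|^2\dd\gamma$.
\end{remark}

\subsection{Removing the truncation}

\begin{proposition}\label{prop:solution}
There is a universal $\beta\in(0,1)$ such that, for every $R>0$, equation
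\eqref{eq:ode} has an even concave solution $\psi\in C^\infty(D)$. The
corresponding density satisfies Assumption~\ref{ass}, and
$cr^2\le\rho\le Cr^\beta$ in $D$ for some $c,C>0$.
\end{proposition}

\begin{proof}
Step 1. Let $\psi=\psi_\varepsilon$ and $\mu=\mu_\varepsilon$ be given by
Lemma~\ref{lem:fixed}. Constants in this step do not depend on $\varepsilon$.
The function $e^{-y^2/2}\psi'$ is decreasing and vanishes at $0$, so
$y\psi'\le0$. The equation then gives $\psi''\le0$.

Write $\psi(y)=\Psi(r(y))$. By concavity and positivity, $\Psi$ is
nondecreasing and $\Psi(r)/r$ is nonincreasing. In particular,
\begin{equation}\label{eq:concave}
r/R\le\psi\le1,\qquad|\psi'|\le\psi/r .
\end{equation}
Thus Assumption~\ref{ass}(b) holds with $C_0=4$, where $\Theta$ is a multiple
of $\Psi(\min\{\cdot,R\})^2$, and (c) holds for $k=1$ with $C_1=2$. It also
holds for $k=2$ with $C_2=2H$, where
\[
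H=2+\sup_Dr^2|\psi''|/\psi<\infty .
\]
Applying \eqref{eq:bridge-deriv} with $k=2$ and with $k=1$, we get
\[
\E^yA_t^2\le C\min\{H^2\ell_t^{-4},\ \ell_t^{-2}s^{-1}\}.
\]
Integrate the first bound over $s\le r^2/H^2$ and the second over the remaining
values of $s$. This yields $V_\mu^\varepsilon\le Cr^{-2}(1+\log H)$. The
equation and \eqref{eq:concave} then imply $H\le C(1+\log H)$. Hence $H\le C$,
and
\begin{equation}\label{eq:uniform}
\bigl|\partial_xb_{\mu_\varepsilon}(t,ty+\sqrt{ts}\,z)\bigr|
\le C(1+|z|)^6\ell_t^{-2}.
\end{equation}

Step 2. Along a sequence $\varepsilon\downarrow0$, the functions
$\psi_\varepsilon$ converge in $C^1_{\mathrm{loc}}(D)$ to an even concave
$\psi$ satisfying \eqref{eq:concave}. Let $\mu$ be the associated probability
measure. By bounded convergence,
$\partial_xb_{\mu_\varepsilon}\to\partial_xb_\mu$ pointwise on $[0,1)\times\R$.
By \eqref{eq:uniform} and dominated convergence,
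$V_{\mu_\varepsilon}^\varepsilon\to V_\mu$ pointwise and locally boundedly in
$D$. For the same reason, $V_\mu$ is continuous and at most $Cr^{-2}$. Passing
to the limit in the integrated equation shows that $\psi\in C^2(D)$ solves
\eqref{eq:ode}, and that $|\psi''|\le C\psi r^{-2}$.

Suppose that $\psi\in C^k(D)$ and $|\psi^{(j)}|\le C\psi r^{-j}$ for $j\le k$,
where $k\ge2$. For $j\le k-1$, each term of $\partial_x^j(\partial_x^2u)^2$ is
a product of two derivatives of $u$ of order at most $k+1$. At most one of
them has order $k+1$. By \eqref{eq:bridge-deriv}, we may differentiate
\eqref{eq:Q} under the integral, and
\[
|V_\mu^{(j)}|\le C\int_0^1\ell_t^{-j-3}s^{-1/2}\dd t\le Cr^{-j-2},
\qquad j\le k-1 .
\]
Differentiating \eqref{eq:ode} $k-1$ times gives $\psi\in C^{k+1}(D)$ and
$|\psi^{(k+1)}|\le C\psi r^{-k-1}$. By induction, Assumption~\ref{ass} holds.

Step 3. The lower bound on $\rho$ follows from \eqref{eq:concave}. For the
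upper bound, we first bound $V_\mu$ from below. Let $x=R+a\sqrt s$ with
$a\ge5$. Under $\pi_{t,x}(dy)$, the variable $z=(R-y)/\sqrt s$ has density
proportional to
\[
\phi(R-\sqrt s\,z)\,e^{-z^2/2-az},\qquad z>0 .
\]
By concavity of $\psi$, the ratio of this function to $z^2e^{-az}$ is
nonincreasing. So $z$ is stochastically dominated by a gamma variable with
second moment $12/a^2<\frac12$. Since the variance of $z$ is
$1+s\,\partial_xb_\mu(t,x)$, we obtain $\partial_xb_\mu(t,x)\le-1/(2s)$.

Now let $y=R-r$ and $r^2\le s\le2r^2$. For small $r$ we have
$R-ty\le2\sqrt s$ and $\sqrt t\ge\frac78$. Hence $Z\ge8$ implies
$ty+\sqrt{ts}\,Z\ge R+5\sqrt s$, and
\[
V_\mu(y)\ge\gamma([8,\infty))\int_{r^2}^{2r^2}\frac{ds}{4s^2}
=\frac{4\beta}{r^2},\qquad\beta:=\frac{\gamma([8,\infty))}{32}.
\]
Since $y\psi'\le0$, equation \eqref{eq:ode} gives $-\Psi''\ge\beta\Psi/r^2$ for
small $r$. As $\Psi$ is nondecreasing,
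\[
\Psi'(r)\ge-\int_r^{2r}\Psi''(a)\dd a\ge\frac{\beta\,\Psi(r)}{2r}.
\]
Integrating this inequality yields $\Psi(r)\le Cr^{\beta/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Step 1. Let $d=1$ and take $\rho$ from Proposition~\ref{prop:solution}. It is
continuous on $\R$, log-concave, and smooth in $D$, and $\Qcal=0$.
Theorem~\ref{thm:exp}, with $\eta=\beta/12$, gives
\begin{equation}\label{eq:final}
|p_n-\rho|\le Cn^{-2}(\log n)^2\,r^{\beta-4}+e_n
\qquad\text{on }\{r\ge r_n\}.
\end{equation}
This proves (i).

Step 2. Both $p_n$ and $\rho$ are even. Hence
$\Wass_1(\Law(Y_n),\mu)=2\int_0^\infty|H_n(y)|\dd y$, where
\[
H_n(y)=\int_0^y(p_n-\rho)\dd x=\int_y^\infty(\rho-p_n)\dd x .
\]
Since $n^{-2}\log^2n\le Cr_n^4$, integration of \eqref{eq:final} gives
$|H_n(y)|\le Cr_n^4(R-y)^{\beta-3}$ for $0\le y\le R-r_n$. This range
contributes $O(r_n^{2+\beta})$.

We have $\mu((R-r_n,\infty))\le Cr_n^{1+\beta}$. By the estimate for
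$H_n(R-r_n)$, the same bound holds for $\Law(Y_n)$. Thus
$|H_n|\le Cr_n^{1+\beta}$ on $[R-r_n,R+r_n]$, and this range also contributes
$O(r_n^{2+\beta})$.

Finally, \eqref{eq:recursion} with $i=n-1$ shows that
$Y_n\le R+n^{-1/2}Z_n$. The range $y>R+r_n$ therefore contributes at most
$\E(n^{-1/2}Z-r_n)_+$, which decays faster than every power of $n$. Since
$(\frac12-\eta)(2+\beta)\ge1+\beta/4$, part (ii) holds with $\alpha=\beta/4$.

Step 3. For a box, take the product of the densities constructed on its sides.
Then $h$ factorizes, and the coordinates of \eqref{eq:euler} are independent
one-dimensional SF samplers. The $\Wass_1$ error is at most the sum of the
coordinate errors. By telescoping the product, the same is true of the $L^1$
error on a product of compact intervals. Every compact subset of $D$ lies in
such a product contained in $D$.
\end{proof}

\section{Concluding remarks and future directions}\label{sec:remarks}

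The exponent $\alpha$ produced by the proof is very small, and we have not
tried to optimize it. It comes from the upper bound on $\rho$ near the
boundary. Formally, a solution of \eqref{eq:ode} with an exact vanishing order
$\beta_*$ would have to satisfy
\[
\beta_*(2-\beta_*)=2\int_\R\E[(x+Z)_+]\,
\Bigl(\frac{d^2}{dx^2}\log\E\bigl[(x+Z)_+^{\beta_*}\bigr]\Bigr)^2\dd x .
\]
We have not proved that an exact order exists, or that the solution is unique.

Theorem~\ref{thm:exp} holds on every bounded convex domain, whereas our
solution of $\Qcal=0$ uses one-dimensional concavity. Existence on other
domains, including balls, would require a substitute for \eqref{eq:concave}.

Finally, the boundary layer is harmless in $\Wass_1$ because the misplaced mass
moves only a short distance. Total variation has no such gain. We leave open
whether $\delta(\Law(Y_n),\mu)=o(1/n)$ characterizes the translates of
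$\gamma_T$ when the density is allowed to vanish.

\end{document}
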